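# Long steps and low-rank iterates in splitting methods for incoherent matrix recovery from few entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two splitting methods for recovering a low-rank matrix from a small random sample of its entries: the correction-free method of He, Tao and Yuan, in two-block form, and the singular value thresholding method of Cai, Candès and Shen. Their efficiency rests on two observations, that the iterates stay low rank and that steps may exceed the proved range. Let the matrix have rank $r$, coherence $\nu$ and $N$ rows and columns in total, and let each entry be observed with probability $p$. Let $K$ bound the ratios among the threshold and the nonzero singular values. We prove that if $Np\ge C\nu^2r^2K^{10}\log^9N$, then with high probability both methods, started from zero with fixed parameters and steps of order $1/p$, converge to the matrix at a linear rate independent of $N$ and $p$. The rank of the iterates never decreases and never exceeds $r$. With a suitable $l_1$ weight, the result allows outliers that are fixed in advance, sufficiently sparse in each row and column, and not too small. Dense noise is not treated.

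**Keywords:** Splitting method, augmented Lagrangian method, singular value thresholding, matrix completion, low-rank iterates, leave-one-out analysis

## 1 Introduction

Our subject is the recovery of a matrix $M\in\mathbb R^{n_1\times n_2}$ of rank $r$ from the entries of $\hat M=M+S$ in a small index set $\Omega$, where $S$ is a sparse matrix of outliers. The standard convex model is

$$\min\{\|L\|_*+\xi\|P_\Omega E\|_1 \mid L+E=P_\Omega\hat M\}. \tag{1.1}$$

Here $P_\Omega$ sets the entries outside $\Omega$ to zero. The case $S=0$, $\xi=\infty$ is matrix completion.

Model (1.1) is a separable convex program with a linking linear constraint. For such programs with $m$ blocks, He, Tao and Yuan [11] proposed to minimize the augmented Lagrangian in the first block, update the multiplier, and take proximal steps with weight $\mu$ in the other blocks. They proved convergence for $\mu>m-1$; see also [17].

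Two features of [11] suggest our question. First, the method omits correction steps in order to keep the iterates low rank, so that partial singular value decompositions suffice. The evidence that this succeeds is an experiment. Second, the convergence condition (3.5) of [11] is imposed only along the iterates, and the paper itself runs a three-block example with $\mu=1.8$. Can one prove that the iterates keep their structure, and does that structure justify a much smaller $\mu$?

The same questions arise for singular value thresholding (SVT). Cai, Candès and Shen [3] prove convergence for steps $\delta<2$ but compute with $\delta=1.2/p$, where $p$ is the sampling ratio. They note that their argument for this step is only heuristic, because the iterates depend on $\Omega$. They also report that the rank of the iterates is small and nondecreasing. We know of no proof of either observation. A similar rank observation for the augmented Lagrangian method appears in [4].

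Worst-case analysis cannot settle these questions. For two blocks, $\mu$ cannot be taken below $3/4$ in general [10], and SVT can be unstable for $\delta>2$. The results on the rank of iterates that we know are local: they require a warm start [9], or apply after an unspecified number of iterations [12, 14]. The rank bounds in [16] concern solutions and assume a restricted isometry property, which entry sampling lacks.

We answer both questions for incoherent matrices. Put $N=n_1+n_2$, let $\nu$ be the coherence of $M$, and let $\sigma_1\ge\dots\ge\sigma_r$ be its nonzero singular values. Let $\tau$ be the threshold used by the method, and let $K\ge(\tau+\sigma_1)/\min\{\tau,\sigma_r\}$. Suppose that entries are observed independently with probability $p$, where

$$Np\ge C\nu^2r^2K^{10}\log^9N.$$

Run the method of [11] with $\mu=p/\eta$, $0<\eta\le1$, or SVT with $\delta=\eta/p$, $0<\eta<2$, from zero. Theorem 4.3 shows that with probability at least $1-N^{-5}$, for all $k\ge0$,

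$$\operatorname{rank}L^k\le\operatorname{rank}L^{k+1}\le r,\qquad \|L^k-M\|_F\le Ce^{-ck/K}\|M\|_F,$$

with constants depending only on $\eta$. Outliers are allowed under the sparsity, size and weight conditions of Section 3, and no clean entry is ever marked as an outlier. For bounded $\nu,r,K$, the theorem covers $N\,\mathrm{polylog}\,N$ observations and steps longer than the classical ones by a factor $N/\mathrm{polylog}\,N$.

The proof compares the iteration with copies of itself in which one row is fully observed. This leave-one-out device is taken from [1, 8, 15]. The closest work is that of Ding and Chen [8], who analyze a method that projects onto rank $r$ at each step. Here no rank is imposed, singular values cross the threshold during the run, and the multiplier accumulates all past errors. We handle these difficulties with one contraction inequality, a version of that in [11]. We apply it to single rows, to pairs of runs, and to consecutive iterates.

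Finally, we compare with work on other methods. Rank-constrained algorithms have guarantees with better logarithmic and conditioning factors [6, 8, 13, 15, 19]. Exact minimizers of the convex model have been analyzed through nonconvex iterations [5], and for noiseless completion they need only $Np\gtrsim\nu r\log N$ [20]. We do not improve these sample sizes. Our result concerns the trajectories of the convex methods themselves.

Section 2 collects tools. Section 3 states the methods and the assumptions, and Section 4 proves convergence. Section 5 gives two applications, and Section 6 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\infty$ for the largest modulus of an entry, and $\|\cdot\|_{2,\infty}$ for the largest row norm. The map $\operatorname{clip}_\zeta$ projects each entry onto $[-\zeta,\zeta]$. The map $\mathcal D_\tau$ applies

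$$s(\lambda)=\operatorname{sign}(\lambda)(|\lambda|-\tau)_+$$

to the singular values. For symmetric $Y$ we have $\mathcal D_\tau(Y)=s(Y)$.

We use Bernstein's inequality in the following form [18]. Let $G_j$ be independent centered matrices with at most $N$ rows and columns and $\|G_j\|\le R$. Suppose that $\sum\mathbb EG_jG_j^T$ and $\sum\mathbb EG_j^TG_j$ have norm at most $V$. Then, with probability at least $1-N^{-10}$,

$$\Big\|\sum G_j\Big\|\le C\big(\sqrt{V\log N}+R\log N\big). \tag{2.1}$$

The next lemma is standard; part (b) is a form of the Davis–Kahan theorem.

**Lemma 2.1** *Let $Y,Y'$ be symmetric, with spectral projectors $P,P'$.*

*(a) There is an operator $\mathcal S$ on matrices, self-adjoint in the Frobenius product, with $0\preceq\mathcal S\preceq I$ and $s(Y)-s(Y')=\mathcal S(Y-Y')$. If the eigenvalues not selected by $P,P'$ lie in $[-\tau,\tau]$, then $\|\mathcal SG\|_F\le\|GP\|_F+\|GP'\|_F$ for symmetric $G$.*

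*(b) Let $P,P'$ have equal rank. If the selected eigenvalues have modulus at least $3g/4$ and the others at most $g/4$, where $g>0$, then $\|P-P'\|_F\le3\|(Y-Y')P'\|_F/g$.*

**Proof.** Let $(\lambda,z)$ and $(\lambda',z')$ run over orthonormal eigenpairs of $Y$ and $Y'$. The matrices $zz'^T$ form an orthonormal basis, and $z^T(Y-Y')z'=(\lambda-\lambda')z^Tz'$. Let $\mathcal S$ multiply $zz'^T$ by

$$\frac{s(\lambda)-s(\lambda')}{\lambda-\lambda'}\in[0,1]. \tag{2.2}$$

For $\lambda=\lambda'$, use $1$ if $|\lambda|>\tau$ and $0$ otherwise. Under the hypothesis of (a), $\mathcal S$ annihilates $(I-P)G(I-P')$, which proves (a). The same identity gives $\|(I-P)P'\|_F\le2\|(Y-Y')P'\|_F/g$. Since $\|P-P'\|_F=\sqrt2\|(I-P)P'\|_F$, part (b) follows. □

## 3 The methods

Let $M=U_0\Sigma_0V_0^T$ be a compact singular value decomposition. Define $a$ and the coherence $\nu$ by

$$a=\nu r/N=\max\{\|U_0\|_{2,\infty}^2,\|V_0\|_{2,\infty}^2\}.$$

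Then $Na\ge2r$. The matrices $M,S$ are fixed, and each index belongs to $\Omega$ independently with probability $p$. All iterates start at zero.

**Algorithm 1: the method of [11] for (1.1), with penalty $\beta$ and $\tau=1/(\mu\beta)$.**

> **Step 1.** $E^{k+1}=\operatorname{Argmin}_E\{\xi\|P_\Omega E\|_1-\langle\Lambda^k,E\rangle+\frac\beta2\|E+L^k-P_\Omega\hat M\|_F^2\}$.
>
> **Step 2.** $\Lambda^{k+1/2}=\Lambda^k-\beta(E^{k+1}+L^k-P_\Omega\hat M)$.
>
> **Step 3.** $L^{k+1}=\mathcal D_\tau(Y^k)$, where $Y^k=L^k+\tau\Lambda^{k+1/2}$.
>
> **Step 4.** $\Lambda^{k+1}=\Lambda^k-\beta(E^{k+1}+L^{k+1}-P_\Omega\hat M)$.

For this method put $\zeta=p\tau\xi$.

**Algorithm 2: SVT with a clipped multiplier.**

> **Step 1.** $Y^k=\operatorname{clip}_{\zeta/p}\big(Y^{k-1}+\delta P_\Omega(\hat M-L^k)\big)$, with $Y^{-1}=0$.
>
> **Step 2.** $L^{k+1}=\mathcal D_\tau(Y^k)$.

For $\zeta=\infty$ this is the method of [3].

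**Assumption:**

- **(A1)** In Algorithm 1, $\mu=p/\eta$ with $0<\eta\le1$. In Algorithm 2, $\delta=\eta/p$ with $0<\eta<2$.
- **(A2)** $K\ge(\tau+\sigma_1)/\min\{\tau,\sigma_r\}$.
- **(A3)** $4a(\tau+\sigma_1)\le\zeta\le4Ka(\tau+\sigma_1)$. Each row and column of $S$ has at most $\alpha N$ nonzero entries, each of modulus at least $\zeta/K$.
- **(A4)** For a sufficiently large constant $C_*$ depending only on $\eta$,
$$Np\ge C_*\nu^2r^2K^{10}\log^9N,\qquad \alpha\le\big(C_*(\nu r)^{3/2}K^5\log^4N\big)^{-1}.$$

There is no upper bound on the size of the outliers. Throughout, $C$ and $c$ denote positive constants that depend only on $\eta$.

We now put both methods in one form. By homogeneity we may assume $\tau+\sigma_1=1$, so that $\tau,\sigma_r\ge1/K$.

Replace each matrix $G$ by $\left(\begin{smallmatrix}0&G\\G^T&0\end{smallmatrix}\right)$. This commutes with all steps of the methods and doubles ranks. Now $M=U\Sigma U^T$ is symmetric of order $N$ and rank $q=2r$, and the rows $u_l$ of $U$ satisfy $\|u_l\|^2\le a$. Let $\Gamma$ be the support of $S$ and $\bar P=UU^T$.

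Let $W$ be the symmetric matrix of sampling weights. Its entries on and above the diagonal are independent, equal to $1/p$ with probability $p$ and to $0$ otherwise. Those in the two diagonal blocks are dummy variables that multiply zeros. Let $\mathcal W$ be entrywise multiplication by $W$, and $\mathcal H=\mathcal W-I$.

Set $(\omega,\chi)=(1-\eta,\eta)$ for Algorithm 1 and $(\omega,\chi)=(0,0)$ for Algorithm 2. Steps 1, 2 and 4 of Algorithm 1 give

$$\Lambda^{k+1/2}=\operatorname{clip}_\xi P_\Omega\big(\Lambda^{k-1/2}+\beta(\hat M-2L^k+L^{k-1})\big).$$

Hence, with $B^{-1}=L^{-1}=L^0=0$, both methods read

$$\begin{aligned}
B^k&=\operatorname{clip}_\zeta\big(B^{k-1}+\eta(\hat M-L^k)-\chi(L^k-L^{k-1})\big),\\
Y^k&=(\omega+\chi)L^k+\mathcal WB^k,\qquad L^{k+1}=s(Y^k).
\end{aligned}\tag{3.1}$$

We define $B^k$ by (3.1) at all entries, observed or not. Put

$$X^k=\eta\sum_{j=0}^k(M-L^j),\qquad \tilde B^k=X^k-\chi L^k,\qquad Z^k=B^k-\tilde B^k.$$

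Thus $\tilde B^k$ sums the increments in (3.1) without outliers and without clipping. Then

$$\begin{aligned}
Y^k&=X^k+\omega L^k+D^k,\qquad D^k=\mathcal H\tilde B^k+\mathcal WZ^k,\\
X^{k+1}&=X^k+\eta(M-L^{k+1}).
\end{aligned}\tag{3.2}$$

The following contraction estimate will be used repeatedly.

**Lemma 3.1** *In a Euclidean space, let $\mathcal S_k$ be self-adjoint with $0\preceq\mathcal S_k\preceq I$, and let*

$$\ell_{k+1}=\mathcal S_k(x_k+\omega\ell_k+d_k),\qquad x_{k+1}=x_k-\eta\ell_{k+1}. \tag{3.3}$$

*Put $v_k=(\|x_k\|^2+\eta\omega\|\ell_k\|^2)^{1/2}$. If $\langle x_k,\mathcal S_kx_k\rangle\ge t\|x_k\|^2$ with $0\le t\le1$, then*

$$v_{k+1}\le(1-ct)v_k+C\|\mathcal S_kd_k\|.$$

*Moreover, $\|\ell_{k+1}\|\le(v_k+v_{k+1})/\eta$. In particular, if $x_0=\ell_0=0$, then $\|x_k\|+\|\ell_k\|\le C\sum_{j<k}\|\mathcal S_jd_j\|$.*

**Proof.** By linearity and the triangle inequality, it suffices to treat $d_k=0$. Put $y=x_k+\omega\ell_k$. Expanding the squares and using $\|\ell_{k+1}\|^2\le\langle y,\mathcal S_ky\rangle$ gives

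$$R:=v_k^2-v_{k+1}^2\ge\eta(2-\eta-2\omega)\langle y,\mathcal S_ky\rangle+\eta\omega\|\ell_k-\ell_{k+1}\|^2.$$

For both methods $2-\eta-2\omega>0$. Therefore

$$\omega\|\ell_k\|^2\le2\omega\|\ell_k-\ell_{k+1}\|^2+2\|\ell_{k+1}\|^2\le CR,$$

$$t\|x_k\|^2\le2\langle y,\mathcal S_ky\rangle+2\omega^2\|\ell_k\|^2\le CR.$$

So $tv_k^2\le CR$, which proves the first claim. The second follows from $\eta\ell_{k+1}=x_k-x_{k+1}$, and the last by summation with $t=0$. □

The *reference system* is (3.2) with $D^k=0$. We mark its iterates with a bar. They are odd functions of $M$. On an eigenvector with eigenvalue $\sigma>0$, they reduce to

$$x_0=\eta\sigma,\quad \ell_0=0,\quad y_k=x_k+\omega\ell_k,\quad \ell_{k+1}=s(y_k),\quad x_{k+1}=x_k+\eta(\sigma-\ell_{k+1}).$$

**Lemma 3.2** *Let $k_\sigma=\lfloor\tau/(\eta\sigma)\rfloor$. Then $y_k=(k+1)\eta\sigma$ for $k\le k_\sigma$, and*

$$|y_k-\tau-\sigma|\le(1-c)^{k-k_\sigma}\sigma\quad\text{for }k\ge k_\sigma.$$

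*There is also $c_*>0$, depending only on $\eta$, such that $y_k>\tau-c_*\sigma$ implies $y_{k+1}\ge\tau+c_*\sigma$.*

**Proof.** For $k\le k_\sigma$ we have $\ell_k=0$, which gives the first formula.

Measure deviations from the fixed point $x=\tau+(1-\omega)\sigma$, $\ell=\sigma$. While $y_k\ge\tau$, they satisfy (3.3) with $\mathcal S_k=1$ and $d_k=0$. By Cauchy–Schwarz,

$$|y_k-\tau-\sigma|^2\le(1+\omega/\eta)v_k^2.$$

At $k=k_\sigma$ we have $\tau<y_k\le\tau+\eta\sigma$. This gives $v_k^2\le\eta\sigma^2$ for Algorithm 1 and $v_k^2\le\sigma^2$ for Algorithm 2. In both cases $(1+\omega/\eta)v_k^2\le\sigma^2$. Lemma 3.1 and induction show that $y_k$ stays at least $\tau$ and satisfies the stated bound.

The last claim follows from this bound if $k\ge k_\sigma$, and from $y_{k+1}=y_k+\eta\sigma$ otherwise. □

Put $g=\min\{1,\eta\}/K\le\tau$. Lemma 3.2 gives $g\le y_k\le2$ and $0\le\ell_k\le2\sigma$ for $\sigma\in[\sigma_r,\sigma_1]$. Hence $\bar Y^k$ has range equal to that of $U$, its nonzero eigenvalues have modulus in $[g,2]$, and

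$$\|\bar L^k\|_F\le2\|M\|_F,\qquad \|\bar X^k-\chi\bar L^k\|_\infty\le2a. \tag{3.4}$$

**Remark 3.3** *For small $p$, the steps in (A1) are unstable on coherent data. Take $M=e_1e_1^T$, $(1,1)\in\Omega$, $S=0$ and $\zeta=\infty$. Near the solution, Algorithm 2 multiplies the error by $1-\delta$. Algorithm 1 has characteristic polynomial $z^2-2(1-1/\mu)z+1-1/\mu$, which has a root below $-1$ when $\mu<3/4$.*

## 4 Convergence

We first follow the iteration for $T$ steps by a probabilistic argument, and then continue deterministically. Set

$$T=\lceil C_0K\log N\rceil,\qquad w=\frac{c_1}{T^2},\qquad \rho=a\sqrt{\frac{\log N}p}+\alpha Na^{3/2},\qquad \varepsilon=\sqrt N\rho.$$

The constants $C_0,C_1$ (large) and $c_1,c_2$ (small) are chosen in this order and depend only on $\eta$. The generic constants $C,c$ do not depend on them. We take $c_1$ so small that $2w/K\le g/4$ and $2w<c_*$. By (A4), with $C_*$ chosen last,

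$$\varepsilon\le\frac{c_2w}{KT^2},\qquad K\le T\le N,\qquad \frac1p\le N,\qquad N^{-1/2}\le\varepsilon\le w, \tag{4.1}$$

and $N$ is as large as we wish. Also $\sqrt{a\log N/p}\le\rho/\sqrt a\le\varepsilon$.

For $1\le i\le N$, let $W_i$ be $W$ with its $i$-th row and column replaced by ones. *System $i$* is (3.1) with weights $W_i$, and its iterates carry the subscript $i$. It is independent of row $i$ of $W$. The actual iteration is system $0$, whose subscript we omit.

For $0\le\iota\le N$, let $P_\iota^k$ project onto the eigenvectors of $Y_\iota^k$ for its $q$ eigenvalues of largest modulus. Ties are broken by a fixed measurable rule.

### 4.1 Sampling estimates

By (2.1) and a union bound, the following two statements hold together with probability at least $1-N^{-5}$.

First, for each of the $N+1$ weight matrices, with centered entries $h_{il}$ (the weight minus one), and for each row $i$,

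$$\begin{gathered}
\sum_l|h_{il}|\le3N,\qquad \|(h_{il})\|\le\frac{C\varepsilon}a,\qquad \Big\|\sum_lh_{il}u_lu_l^T\Big\|\le C\varepsilon,\\
\sum_{l:(i,l)\in\Gamma}(h_{il}+2)\le\frac{C\rho}{a^{3/2}}.
\end{gathered}\tag{4.2}$$

The last three come from the bounds $C\sqrt{N\log N/p}$, $C\sqrt{a\log N/p}$ and $C(\alpha N+\log N/p)$, respectively.

Second, let $1\le i\le N$ and $k\le T$, let $b$ be row $i$ of $\tilde B_i^k$, and let $F$ be $I$ or $P_i^k$. Conditioning on system $i$ gives

$$\Big\|\sum_l(W_{il}-1)b_l\,e_l^TF\Big\|\le C\Big(\sqrt{\tfrac{\log N}p}\,\|b\|+\tfrac{\log N}p\|b\|_\infty\Big)\|F\|_{2,\infty}. \tag{4.3}$$

From now on we work on this event.

Define a norm on $N\times N$ matrices by

$$\|F\|_\sharp=\min\Big\{\|\Phi\|+\frac{\sqrt N}w\|\Psi\|_{2,\infty}\ \Big|\ F=U\Phi+\Psi\Big\}.$$

Since $Na\ge1$ and $w\le1$,

$$\|F\|\le\|F\|_\sharp,\qquad \|F\|_{2,\infty}\le\sqrt a\,\|F\|_\sharp,\qquad \|F\|_\sharp\le\sqrt N\|F\|_F/w.$$

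An orthogonal projector $P$ of rank $q$ is *flat* if $\|P\|_\sharp\le3$. A symmetric matrix $L$ is *flat* if $L=PLP$ for some flat $P$. In particular, $\bar P$, $M$ and $\bar L^k$ are flat.

**Lemma 4.1** *The following hold for each of the weight matrices and every $F$.*

*(a) For a flat projector $P$, $\|P-\bar P\|_F\le5w$ and $\|P-\bar P\|_{2,\infty}\le11w\sqrt a$. For a flat matrix $L$, $\|L\|_{2,\infty}\le3\sqrt a\|L\|$ and $\|\mathcal HL\|\le C\varepsilon\|L\|$.*

*(b) If $\Delta$ is a difference of two flat matrices, then $\|\mathcal H(\Delta)F\|_F\le Cw\|\Delta\|_F\|F\|_\sharp$.*

*(c) Let $Z$ be supported on $\Gamma$, with $|Z|\le\sum_j|\Delta_j|$ entrywise for such differences $\Delta_j$. Then $\|\mathcal W(Z)F\|_F\le Cw\|F\|_\sharp\sum_j\|\Delta_j\|_F$.*

*(d) If $Z$ is symmetric and supported on $\Gamma$, then $\|\mathcal WZ\|\le C\varepsilon\|Z\|_\infty/a$ and $\|\mathcal W(Z)F\|_{2,\infty}\le C\rho\|F\|_\sharp\|Z\|_\infty/a$.*

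**Proof.** Write $p_l,p'_l,f_l$ for the rows of $P,P',F$. As in [2], we use that for any vectors $x_i,y_l$,

$$\Big|\sum_{i,l}h_{il}\langle x_i,y_l\rangle\Big|\le\frac{C\varepsilon}a\Big(\sum\|x_i\|^2\Big)^{1/2}\Big(\sum\|y_l\|^2\Big)^{1/2}. \tag{4.4}$$

(a) Take a minimizing decomposition $P=U\Phi+\Psi$. Then $\|(I-\bar P)P\|_F\le\|\Psi\|_F\le3w$, which gives the first bound. It follows that $\|\Phi-U^T\|\le8w$, and $P-\bar P=U(\Phi-U^T)+\Psi$ gives the second.

For flat $L$ we have $L_{il}=\langle Lp_i,p_l\rangle$ and $\|p_l\|\le3\sqrt a$. This gives the row bound. For unit vectors $z,z'$, apply (4.4) with $x_i=z_iLp_i$ and $y_l=z'_lp_l$ to bound $z^T\mathcal H(L)z'$.

(b) For flat projectors $P,P'$ belonging to the two matrices, $(I-P)\Delta(I-P')=0$. So

$$\Delta=P\Delta+AP',\qquad A=(I-P)\Delta. \tag{4.5}$$

Row $i$ of $\mathcal H(AP')F$ is row $i$ of $A$ times $\sum_lh_{il}p'_lf_l^T$. Insert minimizing decompositions of $P'$ and $F$ in this sum. The term containing $u_l$ twice is bounded by the third estimate in (4.2). The other terms are bounded by Cauchy–Schwarz, using

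$$\sum_l|h_{il}|\le3N,\qquad \sum_l|h_{il}|u_lu_l^T\preceq\sum_l(h_{il}+2)u_lu_l^T\preceq CI.$$

This gives $\|\sum_lh_{il}p'_lf_l^T\|\le Cw\|F\|_\sharp$.

For the other part of (4.5), take a matrix $G$ with rows $G_i$ and $\|G\|_F=1$. Then

$$\langle\mathcal H(P\Delta)F,G\rangle=\sum_{i,l}h_{il}\langle p_i\otimes G_i,\ \Delta e_l\otimes f_l\rangle.$$

By (4.4), this is at most $C\varepsilon\|\Delta\|_F\|F\|_\sharp$.

(c) By (4.5), $|\Delta_{il}|\le3\sqrt a(\|\Delta e_l\|+\|e_i^TA\|)$. Also $|(GF^T)_{il}|\le\sqrt a\|G_i\|\|F\|_\sharp$. The weights restricted to $\Gamma$ have row and column sums at most $C\rho a^{-3/2}$. By Cauchy–Schwarz, each $\Delta_j$ therefore contributes at most $C(\rho/\sqrt a)\|\Delta_j\|_F\|F\|_\sharp$ to $\langle\mathcal W(Z)F,G\rangle$.

(d) The rows and columns of $\mathcal WZ$ have $l_1$ norm at most $C\rho a^{-3/2}\|Z\|_\infty$. Both bounds follow. □

### 4.2 The first $T$ iterations

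The induction is driven by the quantity

$$\varphi_k=\max_{1\le i\le N}\Big\{\|(D^k-D_i^k)P_i^k\|_F+\|(D^k-D_i^k)P^k\|_F+\|e_i^TD^kP^k\|\Big\}.$$

**Theorem 4.2** *Under the Assumption and on the event (4.2)–(4.3), the following hold for $0\le k\le T$ and $0\le\iota\le N$.*

*(i) $\|Y_\iota^k-\bar Y^k\|\le w/K$, $\ \|L_\iota^k-\bar L^k\|_F\le w/K$ and $\|L_\iota^k-\bar L^k\|_\infty\le Caw$.*

*(ii) $\|\tilde B_\iota^k\|_\infty\le3a$, the matrix $Z_\iota^k$ is supported on $\Gamma$, and $\|D_\iota^k\|\le CT\varepsilon$.*

*(iii) $\|P_\iota^k\|_\sharp\le2$ and $\varphi_k\le C_1T\rho$.*

**Proof.** Assume the statements for all indices $j<k$. By (i) and Weyl's inequality, the eigenvalues selected by $P_\iota^j$ have modulus in $[3g/4,3]$, and the others have modulus at most $g/4$. With (iii), this shows that $L_\iota^j$ is flat and has norm at most $3$ for all $j\le k$.

*Step 1: distances between systems.* By (3.2) and Lemma 2.1(a), the difference of systems $0$ and $i$ satisfies (3.3) with $d_j=D^j-D_i^j$ and $\|\mathcal S_jd_j\|_F\le\varphi_j$. Lemma 3.1 gives, for $j\le k$,

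$$\|X^j-X_i^j\|_F+\|L^j-L_i^j\|_F\le CC_1T^2\rho. \tag{4.6}$$

For system $0$ and the reference system, $d_j=D^j$. Here

$$\|D^jP^j\|_F\le\sqrt N\varphi_j,\qquad \|D^j\bar P\|_F\le\sqrt N\varphi_j+5w\|D^j\|.$$

Lemma 3.1 and (4.6) therefore give, for $j\le k$ and all $\iota$,

$$\|X_\iota^j-\bar X^j\|_F+\|L_\iota^j-\bar L^j\|_F\le CC_1T^2\varepsilon. \tag{4.7}$$

By (4.1), the right side is at most $w/(2K)$ when $c_2$ is small.

*Step 2: entries and clipping.* For $L=L_\iota^j=PLP$, write

$$L-\bar L^j=(P-\bar P)LP+\bar PL(P-\bar P)+\bar P(L-\bar L^j)\bar P.$$

Lemma 4.1(a) and (4.7) give $\|L-\bar L^j\|_\infty\le Caw$. Summing over $j$ and using (3.4),

$$\|\tilde B_\iota^k\|_\infty\le2a+CTaw\le3a<\zeta.$$

Outside $\Gamma$, the increment in (3.1) equals that of $\tilde B_\iota$. Hence clipping is inactive there and $Z_\iota^k$ vanishes there. On $\Gamma$ we have $|Z_\iota^k|\le\zeta+3a\le7Ta$.

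The matrix $\tilde B_\iota^k$ is a combination of flat matrices of norm at most $3$, with total coefficient at most $CT$. Lemma 4.1(a),(d) gives

$$\|\tilde B_\iota^k\|_{2,\infty}\le CT\sqrt a,\qquad \|D_\iota^k\|\le CT\varepsilon.$$

With (3.2) and (4.7), this proves (i) and (ii) at index $k$.

*Step 3: the bound on $\varphi_k$.* The projectors $P_\iota^k$ are not yet known to be flat. Put $\pi=\max_\iota\|P_\iota^k\|_\sharp$, so $1\le\pi<\infty$. Dropping the index $k$, we have

$$D-D_i=\mathcal H(\tilde B-\tilde B_i)+\mathcal W(Z-Z_i)+R_i,\qquad R_i=(\mathcal W-\mathcal W_i)B_i.$$

The matrix $\tilde B-\tilde B_i$ is a combination of the differences $L^j-L_i^j$, $j\le k$, with bounded coefficients. Since clipping is nonexpansive, $|Z-Z_i|\le C\sum_{j\le k}|L^j-L_i^j|$ entrywise. By Lemma 4.1(b),(c) and (4.6), for $c_1$ small,

$$\big\|\big(\mathcal H(\tilde B-\tilde B_i)+\mathcal W(Z-Z_i)\big)P_i\big\|_F\le CC_1wT^3\rho\pi\le T\rho\pi.$$

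The symmetric matrix $R_i$ is supported on row and column $i$. Its $i$-th row $d$ has entries $(W_{il}-1)(\tilde B_i+Z_i)_{il}$. Bound the part with $\tilde B_i$ by (4.3), and the part with $Z_i$ by the last estimate in (4.2). This gives

$$\|dF\|\le CT\frac\rho{\sqrt a}\|F\|_{2,\infty}\quad\text{for }F=I\text{ and }F=P_i.$$

Hence $\|R_iP_i\|_F\le\|dP_i\|+\|d\|\,\|P_i\|_{2,\infty}\le CT\rho\pi$, and so

$$\|(D-D_i)P_i\|_F\le CT\rho\pi. \tag{4.8}$$

Lemma 2.1(b), (4.6) and (4.8) now yield

$$\|P-P_i\|_F\le CC_1KT^2\rho\pi. \tag{4.9}$$

Since $\|D-D_i\|\le CT\varepsilon$, replacing $P_i$ by $P$ in (4.8) adds at most $CC_1KT^3\varepsilon\rho\pi$. By (4.1), this is at most $T\rho\pi$.

Finally, row $i$ of $D_i$ equals row $i$ of $Z_i$, because the weights in that row are ones. Lemma 4.1(d) gives $\|e_i^TD_iP\|\le CT\rho\pi$, and therefore $\|e_i^TDP\|\le CT\rho\pi$. We have proved

$$\varphi_k\le C'T\rho\pi, \tag{4.10}$$

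where $C'\ge1$ depends only on $\eta$. We fix $C_1=2C'$.

*Step 4: flatness.* Let $J_j$ be the function $(1-\tau/|\lambda|)_+$ of $Y^j$, taken as zero at $\lambda=0$. For $j<k$ we have $0\preceq J_j\preceq I$, $J_j=P^jJ_j$, and

$$L^{j+1}=(X^j+\omega L^j+D^j)J_j,\qquad X^{j+1}=X^j+\eta M-\eta L^{j+1}.$$

Regard the $J_j$ as given. This is then a linear recursion, and its solution splits into two parts.

The first part has source $M$, initial values $X^0=\eta M$, $L^0=0$, and no term $D^j$. Only right multiplications occur, so its columns stay in the range of $U$.

The second part has source $D^j$ and starts at zero. Each of its rows satisfies (3.3), with $\mathcal S_j$ equal to right multiplication by $J_j$ and with $\|\mathcal S_jd_j\|\le\varphi_j$. By Lemma 3.1, its rows at index $k$ have norm at most $CC_1T^2\rho$.

Thus $Y^kP^k$ is a matrix with columns in the range of $U$, plus a matrix whose rows have norm at most $CC_1T^2\rho+\varphi_k$. Multiply on the right by the inverse of $Y^k$ on the range of $P^k$, which has norm at most $CK$. Using (4.10), we obtain

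$$P^k=U\Phi+\Psi,\qquad \|\Psi\|_{2,\infty}\le CC_1KT^2\rho\pi,\qquad \|\Phi\|\le1+\sqrt N\|\Psi\|_{2,\infty}.$$

Together with (4.9) and (4.1), this gives

$$\pi\le1+\frac{CC_1KT^2\varepsilon}w\,\pi\le1+\frac\pi2.$$

So $\pi\le2$, and (4.10) completes the proof of (iii). □

### 4.3 Linear convergence

We can now prove the main theorem. It is stated for the original rectangular matrices.

**Theorem 4.3** *Under the Assumption, the following hold for either algorithm with probability at least $1-N^{-5}$, simultaneously for all $k\ge0$.*

1. *$\operatorname{rank}L^k\le\operatorname{rank}L^{k+1}\le r$, and $\operatorname{rank}L^k=r$ once $k\ge\tau/(\eta\sigma_r)+2$.*
2. *$\|L^k-M\|_F\le Ce^{-ck/K}\|M\|_F$, where $C,c$ depend only on $\eta$.*
3. *$\sigma_{r+1}(Y^k)\le\sigma_r(Y^k)/3$.*
4. *Clipping never changes an uncorrupted entry. In Algorithm 1, $P_\Omega E^k$ is supported in the support of $S$ and converges to $P_\Omega S$.*

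*If $S=0$, the same conclusions hold with $\zeta=\infty$.*

**Proof.** We continue with the symmetric form. Put $\Delta_k=L^k-M$.

*Step 1: the outliers are identified.* By Lemma 3.2, there is $k_1\le CK$ such that, for $k\ge k_1$, the nonzero eigenvalues of $\bar Y^k$ have modulus at least $\tau+3\sigma_r/4$ and $\|\bar L^k-M\|\le1/(4K)$. Theorem 4.2(i) then gives

$$\|\Delta_k\|_\infty\le\frac a{4K}+Caw\le\frac a{2K}\qquad(k_1\le k\le T). \tag{4.11}$$

On $\Gamma$, the increment in (3.1) is $\eta(S-\Delta_k)-\chi(\Delta_k-\Delta_{k-1})$, and $|S|\ge\zeta/K\ge4a/K$. Whenever $\Delta_k$ and $\Delta_{k-1}$ satisfy the bound in (4.11), this increment has the sign of $S$ and modulus at least $\eta\zeta/(2K)$. Hence there is $k_2$ with $k_1\le k_2\le CK$ such that $B^k=\zeta\operatorname{sign}S$ on $\Gamma$ for $k_2\le k\le T$. We take $C_0$ so large that $T\ge k_2+3$.

Call an index $k\ge k_2$ *settled* if

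- $\|Y^k-\bar Y^{\min\{k,T\}}\|\le2w/K$;
- $P^k$ is flat;
- $B^k$ equals $\tilde B^k$ outside $\Gamma$ and $\zeta\operatorname{sign}S$ on $\Gamma$.

All indices from $k_2$ to $T$ are settled.

*Step 2: contraction.* Suppose that $k-2,k-1,k$ are settled. Put $x_k=-\eta\Delta_k$ and $\ell_k=L^k-L^{k-1}$, and let $\mathcal S_k$ be the operator of Lemma 2.1 for $Y^k,Y^{k-1}$. Subtracting consecutive equations in (3.2) gives (3.3) with

$$d_k=\mathcal H(x_k-\chi\ell_k)-\mathcal W\big(\mathbf 1_\Gamma(x_k-\chi\ell_k)\big),$$

where $\mathbf 1_\Gamma$ restricts a matrix to $\Gamma$. Both $x_k$ and $\ell_k$ are differences of flat matrices. Lemmas 2.1(a) and 4.1(b),(c) give

$$\|\mathcal S_kd_k\|_F\le Cw(v_k+v_{k-1}).$$

The selected eigenvalues of $Y^k$ and $Y^{k-1}$ have modulus between $\tau+\sigma_r/2$ and $3$, and the others lie in $[-\tau,\tau]$. So (2.2) is at least $1/(12K)$ whenever one of $\lambda,\lambda'$ is selected.

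Since $L^k(I-P^{k-1})=0$, the columns of $\Delta_k(I-P^{k-1})$ lie in the range of $U$. By Lemma 4.1(a),

$$\|(I-P^k)\Delta_k(I-P^{k-1})\|_F\le5w\|\Delta_k\|_F.$$

For small $c_1$, it follows that $\langle x_k,\mathcal S_kx_k\rangle\ge\|x_k\|_F^2/(13K)$. Lemma 3.1 yields

$$v_{k+1}\le(1-c/K)v_k+Cw(v_k+v_{k-1}).$$

By (3.4) and Theorem 4.2(i), $v_j\le C\|M\|_F$ for $j\le T$. Moreover, $k_2\le CK$ and $Kw\le c_1$ is small. Induction therefore shows that, if all indices from $k_2$ to $k$ are settled, then

$$v_j\le Ce^{-cj/K}\|M\|_F\qquad(j\le k+1). \tag{4.12}$$

*Step 3: every later index is settled.* The constants in (4.12) do not depend on $C_0$, and $\|M\|_F\le\sqrt N$. Choose $C_0$ so that the right side of (4.12), summed over $j\ge T$, is at most $N^{-6}$.

Suppose that all indices from $k_2$ to some $k\ge T$ are settled. Then $\Delta_k$, $\Delta_{k+1}$, $L^{k+1}-L^T$ and $\tilde B^{k+1}-\tilde B^T$ have Frobenius norm at most $CN^{-6}$. Since $a\ge1/N$ and $K\le N$, the bound in (4.11) persists, and $\|\tilde B^{k+1}\|_\infty<4a\le\zeta$. Thus $B^{k+1}$ has the required form.

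By (3.1) and (4.1),

$$\|Y^{k+1}-Y^T\|_F\le CN^{-5}\le w/K.$$

Lemma 2.1(b) then gives $\|P^{k+1}-P^T\|_\sharp\le CKN^{-9/2}/w\le1$. Hence $k+1$ is settled. So (4.12) holds for all $j$, which proves assertion 2.

*Step 4: ranks and supports.* For every $k$, the matrix $Y^k$ has $q$ eigenvalues of modulus at least $3g/4$, and the others have modulus at most $g/4<\tau$. This proves assertion 3 and the upper bound on the rank.

Let $n(Y,t)$ count the eigenvalues of $Y$ of modulus greater than $t$. Recall that $w/K<c_*\sigma_r$. For $k<T$, Weyl's inequality and Lemma 3.2 give

$$n(Y^k,\tau)\le n(\bar Y^k,\tau-w/K)\le n(\bar Y^{k+1},\tau+w/K)\le n(Y^{k+1},\tau).$$

The outer terms are the ranks of $L^{k+1}$ and $L^{k+2}$. If $k\ge k_{\sigma_r}$, the second term equals $q$. At every settled index, $n(Y^k,\tau)=q$. This proves assertion 1.

We have shown that clipping is always inactive outside $\Gamma$. In Algorithm 1, $\beta P_\Omega E^{k+1}$ is exactly the amount that clipping removes from the multiplier, so it is supported on $\Gamma$. For $k>k_2$, the observed entries of $E^{k+1}$ on $\Gamma$ equal those of $\hat M-2L^k+L^{k-1}$, which converge to those of $S$. This proves assertion 4.

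If $S=0$, apply the theorem with $\zeta=4a(\tau+\sigma_1)$. Clipping is never active, so the iterates coincide with those for $\zeta=\infty$. □

## 5 Applications

### 5.1 Singular value thresholding with its recommended parameters

The completion experiments in [3] use products of Gaussian factors, with $\tau=5n$ and $\delta=1.2/p$. The theorem covers these choices under independent sampling.

**Corollary 5.1** *Let $M=G_1G_2^T$, where $G_1,G_2$ are independent $n\times r$ standard Gaussian matrices, independent of $\Omega$, and let $S=0$. Suppose that $np\ge C(r+\log n)^2\log^9n$. Run SVT from zero with $\tau=5n$ and $\delta=1.2/p$. With probability $1-O(n^{-5})$, the rank of $L^k$ is nondecreasing and equals $r$ for $k\ge9$, and*

$$\|L^k-M\|_F\le Ce^{-ck}\|M\|_F\quad\text{for all }k.$$

*The constants are absolute.*

**Proof.** The hypothesis implies $r\le n/100$. The singular values of an $n\times r$ Gaussian matrix lie within $\sqrt r+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [7]. Taking $t=\sqrt n/10$ gives $0.64n\le\sigma_r\le\sigma_1\le1.44n$, so (A2) holds with $K=11$.

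By the chi-square tail bound, all rows of $G_1,G_2$ have squared norm at most $C(r+\log n)$ with probability $1-O(n^{-5})$. Hence $\nu r\le C(r+\log n)$. Apply Theorem 4.3 with $\eta=1.2$, noting that $5/(1.2\cdot0.64)+2<9$. □

### 5.2 The cost of the splitting method

Under the Assumption, and on the event of Theorem 4.3, Algorithm 1 reaches relative error $\epsilon<1/2$ in $O(K\log(1/\epsilon))$ iterations. Since $\sum_k\|L^k-M\|_F<\infty$, its multipliers converge as well. The limit is a fixed point and hence satisfies the optimality conditions of (1.1).

By (3.1), only observed entries of the multiplier need to be stored, and $L^k$ can be kept in factored form. The storage is therefore $O(|\Omega|+Nr)$ from the first iteration on. Evaluating $L^k$ on $\Omega$ costs $O(|\Omega|r)$ operations.

Each thresholding needs at most $r+1$ leading singular triplets of $Y^k$, the last only to confirm that the threshold has been passed. A product with $Y^k$ costs $O(|\Omega|+Nr)$, and assertion 3 gives a constant relative gap after the $r$-th singular value. The method does not need to know $r$. This justifies, in exact arithmetic, the use of partial decompositions that motivated [11].

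## 6 Conclusions

For incoherent matrices under random sampling, two standard convex splitting methods keep the rank of every iterate at most the true rank. They converge linearly with steps of order $1/p$, far outside their worst-case range when $p$ is small. The two properties are proved together: flat low-rank iterates make the long step stable, and this stability keeps the next iterate flat and low rank.

The result has several limits. The sample size is quadratic in $\nu r$, and we have not optimized the powers of $K$ and $\log N$. Outliers must be fixed before the sample is drawn and must satisfy the lower bound in (A3). The three-block model with dense noise from [11, 17] is not covered.
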